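# Limits of De-anonymizing Histograms by Minimum Weight Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— Unnikrishnan and Naini de-anonymize the histograms of $K$ users by a minimum weight matching with Jensen–Shannon weights. We ask whether other weights can succeed with less data. The users are i.i.d. sources on $m$ symbols, at pairwise total variation distance at least $\varepsilon$. We first show that the original weights match every user, with high probability, from strings whose length is of order $m^{2/3}(\ln K)^{1/3}\varepsilon^{-4/3}+(\sqrt{m\ln K}+\ln K)\varepsilon^{-2}$. Our main result is a converse, valid for large $K$, $\varepsilon\le 1/120$, and $\ln K$ at most a small multiple of $m$. If the strings are shorter by a sufficiently large constant factor, then every weight function, with ties broken at random, matches an arbitrarily small fraction of the users in the worst case. This holds even if the weights are selected after seeing the data from a fixed list of $\exp(K^{1-\gamma})$ candidates, for any fixed $\gamma\in(0,1)$. The failure need not come from a lack of information. For fixed $\varepsilon$ and $K$ a sufficiently large power of $m$, a different polynomial-time rule matches all users of the same hard populations from $O(\ln m)$ symbols per string.**

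## I. Introduction

Histograms of the places or websites that a person visits can identify that person. Unnikrishnan and Naini [1] studied an adversary who holds the anonymized histograms of $K$ users and an independent labeled string from each of them. They showed that the generalized likelihood ratio test (GLRT) is a minimum weight bipartite matching, in which each edge carries the Jensen–Shannon divergence between two histograms. Building on Gutman [2], they proved that a variant with a rejection option is asymptotically optimal.

That guarantee concerns a fixed alphabet, a fixed population and long strings. For $m$ symbols and strings of length $n$, its threshold contains a correction of order $Km\ln(n+1)/n$, which is large in the experiments of [1]. The later analyses in [3]–[5] also fix the alphabet, while [6] compares several weights empirically. It is therefore natural to look for weights that are better suited to short strings, or to learn the weights from the data.

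In this work we determine, up to constant factors, the worst-case string length that minimum weight matching requires. The weights of [1] match all users at a length that can be far below $m$ (Theorem 3.1). For large populations whose size is at most a small exponential in $m$, and for small separations, no weights match even a fixed positive fraction of the users at a length of smaller order (Theorem 3.3). This includes learned weights described by $K^{1-\gamma}$ bits. When $K$ is a large power of $m$ and the separation is fixed, the populations that prove this bound can be de-anonymized by another method from exponentially shorter strings (Theorem 4.2).

The closest earlier results come from testing on large alphabets. Kelly et al. [7] showed that the GLRT for classifying a single string can be inconsistent when $m$ is of order $n$. The sample complexity of classification between two unknown sources was found in [8], [9]. Diakonikolas et al. [10] found the sample complexity of testing whether two sources are equal, at every error probability. Our rate is theirs, and running their tester on all pairs already recovers the matching at this rate. The new content of Theorem 3.1 is that the unmodified rule of [1] does so too.

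Lower bounds of the kind in [9], [10] show that two given users are confused with probability at least $K^{-\beta}$ for a small $\beta$. This suffices to exclude exact recovery (Proposition 3.4). It does not exclude matching most users, because the confusions might all involve a few users with atypical data. Our main technical step is a change of measure that makes several users interchangeable while leaving each one of them exactly typical. Minimax rates for matching Gaussian features were obtained in [11], and a lower bound for a restricted class of permutation estimators in a different model appears in [12]. We know of no earlier tight bound for histogram matching that covers all weight functions.

We borrow several ideas. Hiding light symbols among heavy ones comes from [13], [14], and perturbing symbols in pairs comes from [15]. The Hilbert space structure of the Jensen–Shannon divergence is known [16]. The count of subsets in Lemma 3.2 adapts the first moment bound for longest increasing subsequences [17].

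Section II formulates the problem and Section III states the bounds. Section IV describes the hard populations, and Section V concludes. The proofs are in the appendix.

*Notation:* The alphabet $\mathsf Z$ has $m$ symbols, and $\Gamma_x$ is the empirical distribution of a string $x$. We write $\mathrm{TV}(p,q)=\frac12\sum_z|p(z)-q(z)|$, and $D(\cdot\|\cdot)$ is the relative entropy in nats. The letter $C$ denotes absolute constants that may change between occurrences. We use the standard Chernoff and Hoeffding inequalities [18].

## II. Problem Statement

A *population* is a list $p_1,\dots,p_K$ of distributions on $\mathsf Z$. It is *$\varepsilon$-separated* if $\mathrm{TV}(p_k,p_l)\ge\varepsilon$ for all $k\ne l$. User $k$ produces two strings $x_k,y_k\in\mathsf Z^n$ with i.i.d. symbols of law $p_k$, and all $2K$ strings are independent. The adversary does not know the population. It receives the $y_k$ with their labels and the $x_k$ in uniformly random order, and it must pair them. In the analysis we index both strings by their source, so the correct matching is the identity.

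A *weight function* is any map $w:\mathsf Z^n\times\mathsf Z^n\to\mathbb R$. It may depend on all parameters of the problem, and it need not treat the symbols symmetrically. The associated rule outputs a permutation $\pi$ that minimizes $\sum_k w(x_{\pi(k)},y_k)$, chosen uniformly among the minimizers. Its *accuracy* $A(w)$ is the fraction of users with $\pi(k)=k$, averaged over this choice. Thus $A(w)$ is a function of the strings. The weights of [1] are

$$w_{\rm JS}(x,y)=D\big(\Gamma_x\,\|\,\tfrac12(\Gamma_x+\Gamma_y)\big)+D\big(\Gamma_y\,\|\,\tfrac12(\Gamma_x+\Gamma_y)\big).$$

To cover learned weights, we fix a finite set $\mathcal W$ of weight functions and credit the adversary with $\max_{w\in\mathcal W}A(w)$. This is at least the accuracy of any procedure that selects $w\in\mathcal W$ from the data.

We seek the smallest $n$ at which a given accuracy is attainable on all $\varepsilon$-separated populations. The answer involves

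$$n^*(m,L,\varepsilon)=\frac{m^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{mL}}{\varepsilon^2}+\frac{L}{\varepsilon^2}.\tag{1}$$

## III. Optimal Weights

We begin with a guarantee for the original rule, which uses no knowledge of $\varepsilon$.

*Theorem 3.1:* There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\varepsilon\le1$, $0<\delta\le\frac12$ and $n\ge C\,n^*(m,\ln(K/\delta),\varepsilon)$. For every $\varepsilon$-separated population, with probability at least $1-\delta$, the correct matching is the unique minimum weight matching under $w_{\rm JS}$. □

For short strings the empirical divergence is strongly biased. The proof shows that its typical value is the sum of a term for the first source, a term for the second source, and a squared distance between the two. The first two terms contribute equally to all perfect matchings. They do not cancel when one string is classified alone. This is one possible reason why joint matching outperformed single-user matching in the experiments of [1].

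The converse rests on the following notion. Consider a group of users with random data $U_k=(x_k,y_k)$. Call the group *$(r,B)$-symmetrizable* if the $U_k$ are independent given some discrete random variable $H$, and the following holds. For every set $I$ of $r$ users, let $P_I$ be the law of $(H,U_I)$. Then there is a law $Q_I\ll P_I$ such that

1. for each $k\in I$, the pair $(H,U_k)$ has the same law under $Q_I$ and $P_I$;
2. the law of $U_I$ under $Q_I$ is unchanged when the strings $x_k$, $k\in I$, are permuted and the $y_k$ are held fixed;
3. $\sum Q_I^2/P_I\le B$.

*Lemma 3.2:* Suppose a group of $J\ge r$ users is $(r,B)$-symmetrizable. For every weight function $w$ there is a function $\Psi(w)\in[0,1]$ of $H$ and the data of the group such that

$$\mathsf E\,\Psi(w)\le\frac3{\sqrt r}+r\sqrt{\frac BJ}.$$

Whatever the strings of the users outside the group, the fraction of the group that is correctly matched under $w$, averaged over ties, is at most $\Psi(w)$. □

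The bound allows $B$ to be a power of $J$, so $Q_I$ may be nearly singular with respect to $P_I$. This is the source of the factors $\ln K$ in our main result.

*Theorem 3.3:* For all $\eta,\gamma\in(0,1)$ there are $c>0$ and $K_0$ with the following property. Suppose that

$$K\ge K_0,\qquad \ln K\le cm,\qquad 0<\varepsilon\le\tfrac1{120},\qquad n\le c\,n^*(m,\ln K,\varepsilon).\tag{2}$$

Then for every set $\mathcal W$ of weight functions with $\ln|\mathcal W|\le K^{1-\gamma}$, there is an $\varepsilon$-separated population for which

$$\mathsf E\max_{w\in\mathcal W}A(w)\le\eta.$$

□

Compare this with Theorem 3.1 at $\delta=1/K$. In the stated range, the best weights need as much data to match one percent of the users as $w_{\rm JS}$ needs to match all of them, up to a constant factor. The theorem covers every fixed weight function. It also covers weights that depend on the pooled histogram of all strings, for example by discounting popular locations, provided that $m\ln(2Kn+1)\le K^{1-\gamma}$.

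For exact recovery, no restriction on the rule is needed.

*Proposition 3.4:* There are absolute constants $c>0$ and $K_0$ such that, under (2), every decision rule has an $\varepsilon$-separated population on which it matches all users correctly with probability at most $1/10$. □

Hence, in this range, the rule of [1] is minimax optimal for exact recovery up to a constant factor in $n$.

## IV. The Hard Populations

### A. Description

Let $L=\ln K$. We call the parameters *sparse* if $L\le\varepsilon^4m$, and *dense* otherwise. Let $T$ be the first term of (1) in the sparse case and the second term in the dense case. If $L\le m$, then $T$ is the largest of the three terms. In the sparse case we also have $T\le m$. For a small constant $\kappa$, put

$$\nu=\kappa T,\qquad M=\lfloor m/4\rfloor,\qquad \lambda=\nu/M,\qquad\theta=60\varepsilon,\qquad d=\lceil24L\rceil.$$

Fix codewords $s_1,\dots,s_K\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$. Uniformly random codewords fail this condition with probability at most $\frac12K^2e^{-d/8}\le1/(2K)$. Extend the codewords by $s_k(-i)=-s_k(i)$ and $s_k(0)=0$. Divide the users into groups numbered $\ell=1,\dots,G$.

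The alphabet contains $2d$ *tags* $[i,\pm1]$, $i\le d$, and $M$ *cells*. Cell $j$ consists of the two symbols $(j,\pm1)$. We give each user $k$ a rate for each symbol, and we obtain $p_k$ by normalizing these rates. For a user $k$ in group $\ell$, the nonzero rates are as follows.

- Each tag $[i,s_\ell(i)]$ has rate $\nu/d$.
- In a *heavy* cell, both symbols have rate $1$.
- In a *light* cell $j$, the symbol $(j,b)$ has rate $\lambda(1+b\,\theta\sigma_{kj})$, where $\sigma_{kj}\in\{\pm1\}$.

In the dense case, all cells are light and all the signs $\sigma_{kj}$ are independent and uniform.

In the sparse case, each group independently draws i.i.d. *types* $t_1,\dots,t_M$. A type equals $0$ with probability $\lambda$ and is otherwise uniform on $\{\pm1,\dots,\pm d\}$. For that group, cell $j$ is heavy if $t_j=0$. Otherwise it is light, and $\sigma_{kj}=s_k(t_j)$. One may picture the heavy cells as places that the whole group frequents, and the cells of one type as places that serve the same purpose.

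All users of a group have the same total rate $R$, and $R\ge\nu$. We call the population *regular* if each group has at most $2\nu$ heavy cells, and any two users of one group have opposite signs in at least $M/16$ light cells.

### B. Symmetrizing a Group

It is convenient to generate the strings by *Poisson sampling*. For each string, draw independent Poisson counts with the user's rates. If the total count is at least $n$, list the symbols in uniformly random order and keep the first $n$. Otherwise use a fixed default string.

*Lemma 4.1:* For every integer $r\ge2$ and every $\beta\in(0,1)$ there are $\kappa,c>0$ such that the following hold under (2) with $K_0=3$, for any division into groups and any codewords as above.

(a) The population is regular with probability at least $1-1/K$. Every regular population is $\varepsilon$-separated and has $R\le7\nu$ in each group.

(b) Poisson sampling changes the joint law of the population and the strings by at most $1/K$ in total variation.

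(c) Under Poisson sampling from the random population, each group of at least $r$ users is $(r,K^\beta)$-symmetrizable. The data and the variables $H$ of different groups are independent. □

In the sparse case, the law $Q_I$ alters only the counts in the heavy cells. It adds exactly the correlations between different users that the light cells would show if the $r$ users were identical. No single user's data reveals the change, even to an observer who knows the types.

### C. A Rule That Needs Only Short Strings

The types are shared within a group, so a large group reveals them. This gives an exponential gap.

*Theorem 4.2:* Fix $\eta,\gamma\in(0,1)$, and let $c,K_0$ be as in Theorem 3.3. Suppose that

$$0<\varepsilon\le\tfrac1{120},\qquad K\ge\max\{K_0,m^{12/\gamma}\},\qquad\ln K\le\min\{c,\varepsilon^4\}\,m.$$

There is a family $\mathcal F$ of $\varepsilon$-separated populations with two properties.

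(a) For every $n$ and $\mathcal W$ allowed in Theorem 3.3, the population in that theorem can be taken from $\mathcal F$.

(b) A single rule, running in time polynomial in $K$, $m$ and $n$, matches all users with probability at least $1-1/K$ on every population in $\mathcal F$ whenever $n\ge C\varepsilon^{-2}\ln K$. □

For example, fix $\varepsilon,\eta,\gamma$, take $K=\lceil m^{12/\gamma}\rceil$ and let $m$ grow. On $\mathcal F$, weighted matching needs strings of length $\Theta(m^{2/3}(\ln m)^{1/3})$, whereas the rule in (b) needs $O(\ln m)$. That rule learns, separately for each group, which locations play the same role, and merges them before matching. We have not tried to optimize the exponent $12/\gamma$.

## V. Conclusion

In the parameter range of Theorem 3.3, the worst-case string length needed by the attack of [1] can be reduced by at most a constant factor by changing its weights. The same is true of weights learned with $K^{1-\gamma}$ bits. On the other hand, the failure of all such attacks does not certify that a dataset is private, as Theorem 4.2 shows. Our results assume i.i.d. strings of equal length. They are worst-case statements with unoptimized constants, and they do not rank weight functions on a particular dataset.

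## Appendix

For $a,b\ge0$ define

$$g(a,b)=a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b},\qquad\chi(a,b)=\frac{(a-b)^2}{1+a+b},$$

where a term with a zero coefficient is zero, and let $v(a,b)=\min\{a+b,1\}+\chi(a,b)$. If $X_z$ and $Y_z$ count the symbol $z$ in $x$ and $y$, then $n\,w_{\rm JS}(x,y)=\sum_zg(X_z,Y_z)$. The following lemma describes one term of this sum.

*Lemma A.1:* Let $X,Y$ be independent with means $a,b$, and write $v=v(a,b)$. Let $\psi(a,b)$ be the value of $\mathsf E\,g(X,Y)$ when both are Poisson.

(a) There are functions $u,\Delta$ such that $\psi(a,b)=u(a)+u(b)+\Delta(a,b)$, $\Delta(a,a)=0$ and $\Delta(a,b)\ge\chi(a,b)/60$.

(b) If $X,Y$ are Poisson, then $\mathsf E\,e^{s(g(X,Y)-\psi(a,b))}\le e^{Cs^2v}$ for $|s|\le1/C$.

(c) If $X,Y$ are binomial and $t\ge1$, then $|g(X,Y)-\psi(a,b)|\le C(\sqrt{vt}+t)$ with probability at least $1-4e^{-t}$. □

*Proof:* Integration by parts and Frullani's integral give

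$$g(a,b)=\frac12\int_0^\infty(e^{-ta}-e^{-tb})^2\,\frac{dt}{t^2}.\tag{3}$$

In particular, $\sqrt g$ satisfies the triangle inequality. From $\ln t\le t-1$ we get $g(a,b)\le(a-b)^2/(a+b)$. Hence $g(a,b)\le a+b$ and $g(a,b)\le2v$.

For Poisson $X$ we have $\mathsf Ee^{-tX}=e^{-a\tau}$, where $\tau=1-e^{-t}$. Taking expectations in (3) gives the decomposition in (a), with

$$u(a)=\frac12\int_0^\infty\mathrm{Var}(e^{-tX})\,\frac{dt}{t^2},\qquad\Delta(a,b)=\frac12\int_0^\infty(e^{-a\tau}-e^{-b\tau})^2\,\frac{dt}{t^2}.$$

These are finite because $\psi(a,b)\le a+b$. For $t\le1/(1+a+b)$ we have $t/2\le\tau\le t$, and so $|e^{-a\tau}-e^{-b\tau}|\ge|a-b|\,t/(2e)$. Thus $\Delta\ge\chi/(8e^2)\ge\chi/60$, which proves (a).

Next let $\mathrm{kl}(x,a)=x\ln(x/a)-x+a$. Since $g(x,a)=\min_\mu\{\mathrm{kl}(x,\mu)+\mathrm{kl}(a,\mu)\}$, we have $g(x,a)\le\mathrm{kl}(x,a)$. The Chernoff bound therefore gives $\mathsf P\{g(X,a)\ge t\}\le2e^{-t}$, for both Poisson and binomial $X$. Put $\xi=\sqrt{g(X,a)}+\sqrt{g(Y,b)}$ and $g_0=g(a,b)$. By the tail bound and the triangle inequality,

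$$\mathsf P\{\xi\ge2\sqrt t\}\le4e^{-t},\qquad|g(X,Y)-g_0|\le2\sqrt{g_0}\,\xi+\xi^2.\tag{4}$$

The Poisson case of (4) yields $|\psi(a,b)-g_0|\le C(\sqrt{g_0}+1)$. The binomial case then yields (c).

For (b), let $Z=g(X,Y)-\psi(a,b)$. Since $\mathsf EZ=0$,

$$\mathsf Ee^{sZ}\le1+s^2\,\mathsf E[Z^2e^{|sZ|}].\tag{5}$$

If $a+b\le1$, then $|Z|\le X+Y+a+b$. For $|s|\le1$, the last expectation in (5) is then at most $C(a+b)\le Cv$.

If $a+b>1$, put $\zeta=1+\xi$. By (4), we have $|Z|\le C_1(\sqrt{g_0}\,\zeta+\zeta^2)$ for an absolute constant $C_1$, and $\mathsf E[\zeta^4e^{\zeta^2/10}]\le C$. For $|s|\le1/(20C_1)$ we get $|sZ|\le5C_1^2s^2g_0+\zeta^2/10$. The right side of (5) is therefore at most

$$1+Cs^2(1+g_0)\,e^{5C_1^2s^2g_0}\le e^{Cs^2(1+g_0)}.$$

In this case $1+g_0\le2v$, which proves (b). ∎

### A. Proof of Theorem 3.1

Fix users $k,l$, possibly equal. Let $X_z,Y_z$ be the counts in $x_k,y_l$, with means $a_z=np_k(z)$ and $b_z=np_l(z)$. Put $V=\min\{m,n\}$ and $D_{kl}=\sum_z\chi(a_z,b_z)$. Then $\sum_zv(a_z,b_z)\le2V+D_{kl}$.

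At most seven symbols have $p_k(z)+p_l(z)>1/4$. We apply Lemma A.1(c) to each of them. The other symbols can be divided greedily into at most eight sets $S$ with $p_k(S)+p_l(S)\le1/2$.

Consider one such set. A multinomial vector is a vector of independent Poisson counts conditioned on its sum. Hence the probability of any value of $(X_z)_{z\in S}$ exceeds its Poisson counterpart by a factor of at most

$$\frac{\max_i\mathsf P\{\mathrm{Poi}(n(1-p_k(S)))=i\}}{\mathsf P\{\mathrm{Poi}(n)=n\}}\le C,$$

by Stirling's formula. The same holds for $(Y_z)_{z\in S}$. So the Chernoff bound for the sum over $S$ that follows from Lemma A.1(b) remains valid, with its probability multiplied by a constant.

Adding these at most fifteen contributions shows that, for $t\ge1$,

$$\Big|n\,w_{\rm JS}(x_k,y_l)-\sum_z\psi(a_z,b_z)\Big|\le C\big(\sqrt{(V+D_{kl})t}+t\big)\tag{6}$$

except with probability $Ce^{-t}$. In this proof let $L=\ln(K/\delta)$, and take $t$ to be a large constant multiple of $L$. Then, with probability at least $1-\delta$, (6) holds for all $K^2$ pairs. Its right side is at most $D_{kl}/120+E$, where $E=C(\sqrt{VL}+L)$.

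Let $u_k=\sum_zu(np_k(z))$ and $\tilde w_{kl}=n\,w_{\rm JS}(x_k,y_l)-u_k-u_l$. The weights $\tilde w$ and $w_{\rm JS}$ have the same minimum weight matchings. By Lemma A.1(a),

$$\tilde w_{kk}\le E,\qquad\tilde w_{kl}\ge D_{kl}/120-E\quad(k\ne l).$$

It thus suffices to show that $D_{kl}>240E$ for $k\ne l$. By the Cauchy–Schwarz inequality,

$$D_{kl}\ge\frac{(2n\varepsilon)^2}{m+2n}\ge\frac{n^2\varepsilon^2}{\max\{m,n\}}.$$

Suppose $n\ge C_2\,n^*(m,L,\varepsilon)$. If $n\le m$, the last expression is at least $C_2^{3/2}\sqrt{nL}$ and at least $C_2^2L$, by the first and second terms of (1). If $n>m$, it is at least $C_2(\sqrt{mL}+L)$. A large absolute constant $C_2$ completes the proof. ∎

### B. Proof of Lemma 3.2

For a subset $S$ of the group, consider the assignment problem on the strings of the users in $S$ alone. Let $\phi_S$ be the reciprocal of its number of minimizers if the identity is one of them, and let $\phi_S=0$ otherwise. Set $\phi_\emptyset=1$.

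Fix all $2K$ strings. Suppose a minimizer of the full problem is correct on $S$. Then the identity is optimal on $S$, and replacing it by any minimizer on $S$ gives a minimizer of the full problem. Different starting minimizers or different replacements give different results. Hence a uniformly chosen minimizer is correct on all of $S$ with probability at most $\phi_S$.

Let $a_k$ be the probability, over ties, that user $k$ is correctly matched. If $N_I$ users of a set $I$ are correct, then exactly $2^{N_I}$ subsets of $I$ are entirely correct. Jensen's inequality gives

$$\sum_{k\in I}a_k\le\log_2\Phi_I,\qquad\text{where }\Phi_I=\sum_{S\subseteq I}\phi_S.\tag{7}$$

The values of $\phi_S$ over the $|S|!$ permutations of the strings $x_k$, $k\in S$, sum to one. Property 2 therefore gives $\mathsf E_{Q_I}\phi_S=1/|S|!$ for $S\subseteq I$ and $|I|=r$. Consequently

$$\mathsf E_{Q_I}\log_2\Phi_I\le\log_2\sum_{i=0}^r\binom ri\frac1{i!}\le\log_2\Big(\sum_{i\ge0}\frac{r^{i/2}}{i!}\Big)^2\le3\sqrt r.\tag{8}$$

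Let $\rho_I=Q_I/P_I$, evaluated at $(H,U_I)$. Let $\bar\rho_k$ be the average of $\rho_I$ over the $r$-subsets of the group that contain $k$. We have $a_k\le a_k\bar\rho_k+|\bar\rho_k-1|$. Summing over $k$ and using (7),

$$\frac1J\sum_ka_k\le\frac1{r\binom Jr}\sum_{|I|=r}\rho_I\log_2\Phi_I+\frac1J\sum_k|\bar\rho_k-1|.\tag{9}$$

The right side depends only on $w$, $H$ and the data of the group. Let $\Psi(w)$ be the smaller of this quantity and $1$. By (8), the first term in (9) has mean at most $3/\sqrt r$.

For the second term, property 1 says that $\mathsf E[\rho_I\mid H,U_k]=1$ for $k\in I$. If $I\cap I'=\{k\}$, then $\rho_I$ and $\rho_{I'}$ are independent given $(H,U_k)$, so their covariance is zero. In every case their covariance is at most $B$, by property 3. Two independent uniform $r$-sets containing $k$ share a further element with probability at most $(r-1)^2/(J-1)\le r^2/J$. Thus $\mathsf E(\bar\rho_k-1)^2\le r^2B/J$, and the lemma follows. ∎

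### C. Proof of Lemma 4.1

We take $\kappa\le e^{-4r}/5$, to be decreased below, and $c=\kappa^2/10^4$. Then $m\ge10^4L$. The alphabet thus has room for the tags and cells, and $M\ge m/5\ge2000L$. Also $\theta\le1/2$,

$$\nu\ge\kappa\sqrt{mL}\ge100L,\qquad n\le3cT\le\nu/2.$$

In the sparse case, $\lambda\le5\kappa\le e^{-4r}$.

*Part (a).* The number of heavy cells of a group is binomial with mean at most $\nu$. It exceeds $2\nu$ with probability at most $e^{-\nu/3}$. For two users of one group, each cell independently is light and has opposite signs with probability at least $1/8$. There are fewer than $M/16$ such cells with probability at most $e^{-M/64}$. So regularity fails with probability at most $Ke^{-\nu/3}+K^2e^{-M/64}\le1/K$.

In a regular population, $R\le\nu+4\nu+2\lambda M=7\nu$. Two users of one group are at distance at least

$$\frac1{2R}\cdot4\lambda\theta\cdot\frac M{16}\ge\frac\theta{56}\ge\varepsilon.$$

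If two users are in different groups, the first gives probability at least $\nu/(4R)\ge1/28$ to tags that the second never produces.

*Part (b).* Given that its total count is at least $n$, a string has the correct i.i.d. law. Some total count is below $n$ with probability at most $2K\,\mathsf P\{\mathrm{Poi}(\nu)<\nu/2\}\le2Ke^{-\nu/8}\le1/K$.

*Part (c).* Let $H$ be the vector of types of the group in the sparse case, and a constant in the dense case. The required independence statements hold by construction.

It suffices to construct $Q_I$ for the Poisson counts. Indeed, every string is obtained from its counts by the same random map, applied independently. This preserves properties 1 and 2, and it preserves property 3 by the data processing inequality. We leave the tag counts unchanged, since they are i.i.d. across the strings of a group. The cells are independent under $P_I$, and we take them independent under $Q_I$. Properties 1 and 2 can then be checked cell by cell, and the quantity in property 3 is a product over cells.

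In one cell a user has four counts, two from each string. Let $f_+$ and $f_-$ be their laws in a light cell with sign $+1$ and $-1$. For the counts $\mathbf u=(\mathbf u_k)_{k\in I}\in\mathbb N^{4r}$, define

$$F^\circ(\mathbf u)=\frac12\prod_{k\in I}f_+(\mathbf u_k)+\frac12\prod_{k\in I}f_-(\mathbf u_k).$$

This is the law of a light cell for $r$ identical users. It is invariant under permutations of the $x$-counts, and each user's marginal is $\bar f=(f_++f_-)/2$.

*Dense case.* The true law of a cell is $\prod_k\bar f(\mathbf u_k)$, and we replace it by $F^\circ$. Properties 1 and 2 hold. Put $\omega=(f_+-f_-)/(f_++f_-)$. Under $\bar f$ it has mean zero and second moment

$$\tau\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-2e^{-4\lambda(1-\sqrt{1-\theta^2})}\le8\lambda\theta^2.$$

The likelihood ratio of the cell is $\frac12\prod_k(1+\omega(\mathbf u_k))+\frac12\prod_k(1-\omega(\mathbf u_k))$. Its second moment is

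$$\tfrac12(1+\tau)^r+\tfrac12(1-\tau)^r\le\cosh(r\tau)\le e^{r^2\tau^2/2}.$$

Multiplying over the cells,

$$\sum Q_I^2/P_I\le\exp(32r^2\theta^4\nu^2/M)\le\exp(Cr^2\kappa^2L).\tag{10}$$

*Sparse case.* Let $|\mathbf u|$ be the sum of the entries of $\mathbf u$, and let $\mathbf u!$ be the product of their factorials. The counts in a heavy cell have law $h(\mathbf u)=e^{-4r}/\mathbf u!$. Given that the cell is light, they have law

$$F(\mathbf u)=\frac1{2d}\sum_{t\ne0}\prod_{k\in I}f_{s_k(t)}(\mathbf u_k).$$

Let $P(t,\mathbf u)$ be the true joint law of the type and the counts, so that $P(0,\mathbf u)=\lambda h(\mathbf u)$. Define $Q(t,\mathbf u)=P(t,\mathbf u)$ for $t\ne0$, and

$$Q(0,\mathbf u)=\lambda h(\mathbf u)+(1-\lambda)\big(F^\circ(\mathbf u)-F(\mathbf u)\big).$$

Since $s_k(-t)=-s_k(t)$, each user's marginal under $F$ is $\bar f$, as it is under $F^\circ$. Hence $Q$ has total mass one and satisfies property 1. Summing $Q$ over the type gives $\lambda h+(1-\lambda)F^\circ$, which satisfies property 2.

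It remains to show that $Q\ge0$ and to check property 3. For any signs $(\sigma_k)_{k\in I}$,

$$\prod_{k\in I}f_{\sigma_k}(\mathbf u_k)=\frac{e^{-4r\lambda}\lambda^{|\mathbf u|}}{\mathbf u!}\prod_{i=1}^{|\mathbf u|}(1+\theta e_i),$$

where the $e_i\in\{\pm1\}$ are all reversed when the $\sigma_k$ are all reversed. Both $F$ and $F^\circ$ average this expression over a law on signs that is invariant under this reversal. So the odd powers of $\theta$ cancel. The average of the last product equals $1$ if $|\mathbf u|\le1$, and otherwise it differs from $1$ by at most $\theta^22^{|\mathbf u|-1}$. As $2\lambda\le1$, we obtain

$$|F^\circ(\mathbf u)-F(\mathbf u)|\le\frac{\theta^2(2\lambda)^2}{\mathbf u!}=4e^{4r}\theta^2\lambda^2h(\mathbf u)\le\lambda h(\mathbf u).$$

Thus $Q\ge0$ and $\sum(Q-P)^2/P\le16e^{8r}\theta^4\lambda^3$. Multiplying over the cells,

$$\sum Q_I^2/P_I\le\exp(16e^{8r}\theta^4\nu^3/M^2)\le\exp(Ce^{8r}\kappa^3L).\tag{11}$$

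If $\kappa$ is small enough in terms of $r$ and $\beta$, both (10) and (11) are at most $K^\beta$. ∎

### D. Proof of Theorem 3.3

Apply Lemma 4.1 with $r=\lceil36/\eta^2\rceil$ and $\beta=\gamma/4$. Use $G=\lceil K^{1-\gamma/2}\rceil$ groups whose sizes $J_\ell$ differ by at most one. For large $K$, we have $K^{\gamma/2}/2\le J_\ell\le2K/G$ and $J_\ell\ge r$.

For use in Theorem 4.2, we choose the codewords so that also

$$\Big|\sum_{k\in\text{group }\ell}s_k(i)s_k(i')\Big|\le\frac{J_\ell}{200}\qquad\text{for all }\ell\text{ and }1\le i<i'\le d.\tag{12}$$

Random codewords violate (12) with probability at most $Gd^2\exp(-K^{\gamma/2}/160000)$. So such a choice exists for large $K$.

Under Poisson sampling, Lemma 3.2 gives $A(w)\le\sum_\ell(J_\ell/K)\Psi_\ell(w)$ for all $w$. For each fixed $w$, the variables $\Psi_\ell(w)\in[0,1]$ are independent, with means at most $\eta/2+\sqrt2\,rK^{-\gamma/8}$.

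Since $\sum_\ell(J_\ell/K)^2\le2/G$, Hoeffding's lemma shows that the centered sum is sub-Gaussian with variance factor $1/(2G)$. The maximum of $|\mathcal W|$ such variables has mean at most $\sqrt{\ln|\mathcal W|/G}\le K^{-\gamma/4}$.

We now return to ordinary sampling by Lemma 4.1(b), and condition on regularity by Lemma 4.1(a). This gives

$$\mathsf E\Big[\max_{w\in\mathcal W}A(w)\,\Big|\,\text{regular}\Big]\le\frac{\eta/2+\sqrt2\,rK^{-\gamma/8}+K^{-\gamma/4}+1/K}{1-1/K}.$$

For large $K$ this is at most $\eta$. Hence some regular population satisfies the bound, and it is $\varepsilon$-separated. ∎

### E. Proof of Proposition 3.4

Apply Lemma 4.1 with $r=2$ and $\beta=1/2$. Use $\lfloor K/2\rfloor$ groups of two users, and one more group if a user is left over. Tell the adversary which anonymized strings belong to each group. It must then guess an independent fair bit for each pair, namely the order of the two strings.

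Under Poisson sampling, let $P$ and $P'$ be the laws of the four strings of a pair under the two orders. Let $Q$ be their law under $Q_I$. Properties 2 and 3, with data processing, give $\sum Q^2/P\le\sqrt K$ and $\sum Q^2/P'\le\sqrt K$. By the Cauchy–Schwarz inequality,

$$1\le\Big(\sum\min\{P,P'\}\Big)\sum\frac{Q^2}{\min\{P,P'\}}\le2\sqrt K\sum\min\{P,P'\}.$$

The smallest error probability for this bit is $\frac12\sum\min\{P,P'\}\ge1/(4\sqrt K)$. The pairs are independent, so all the bits are guessed with probability at most $\exp(-\lfloor K/2\rfloor/(4\sqrt K))$. This tends to zero, and we pass to a regular population as in the previous proof. ∎

### F. Proof of Theorem 4.2

The parameters are sparse. Let $\mathcal F$ be the set of regular populations in the proof of Theorem 3.3. This set does not depend on $n$ or $\mathcal W$, so (a) holds. The rule for (b) uses the groups and codewords that define $\mathcal F$, but not the types. It has three steps.

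*Step 1: find the groups.* Assign each anonymized string to a group whose tags include all the tags in the string. The true group always qualifies. Each symbol excludes a given wrong group with probability at least $1/28$. So this step fails with probability at most $K^2e^{-n/28}$, which is at most $K^{-2}$ when $n\ge112L$.

*Step 2: find the cells of equal type.* Let $\xi_j(z)=b$ if $z=(j,b)$, and let $\xi_j(z)=0$ otherwise. For each group $\ell$ and all cells $j,j'$, possibly equal, compute

$$S_\ell(j,j')=\frac1{J_\ell}\sum_{k\in\text{group }\ell}\xi_j(y_{k,1})\,\xi_{j'}(y_{k,2}),$$

where $y_{k,1},y_{k,2}$ are the first two symbols of $y_k$.

We have $\mathsf E\,\xi_j(y_{k,1})=(2\lambda\theta/R)\,s_k(t_j)$. With $\alpha=2\theta/M$, the factor $2\lambda\theta/R$ lies in $[\alpha/7,\alpha]$. So the mean of $S_\ell(j,j')$ is at least $\alpha^2/49$ if $t_j=t_{j'}\ne0$. In all other cases it is at most $\alpha^2/200$, by (12).

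Declare $j$ and $j'$ to be light and of equal type if $S_\ell(j,j')\ge\alpha^2/100$. By Hoeffding's inequality, each decision is wrong with probability at most $\exp(-J_\ell\alpha^4/80000)$. We have $J_\ell\ge m^6/2$, $\alpha\ge480\varepsilon/m$ and $\varepsilon^4m\ge L$, so this probability is at most $K^{-4}$. There are at most $GM^2\le K^2$ decisions. Hence this step fails with probability at most $K^{-2}$.

*Step 3: merge and match.* Within each group, merge the symbols $(j,b)$ that have the same $b$ and whose cells are light and of equal type. Merge all remaining symbols into one. Then run minimum weight matching with $w_{\rm JS}$ on the merged strings of the group.

We analyze this step for the true groups and the true merging maps, which are fixed by the population. The rule uses exactly these unless an earlier step fails. The merged alphabet has at most $4d+1\le101L$ symbols. For two users of a group, $p_k-p_l$ is constant on each merged class, so merging preserves their total variation distance.

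Apply Theorem 3.1 with $\delta=K^{-3}$. Since $n^*(101L,4L,\varepsilon)\le CL/\varepsilon^2$, all groups are matched correctly except with probability $K^{-2}$. The total failure probability is at most $3K^{-2}\le1/K$, and each step takes polynomial time. ∎

## References

[1] J. Unnikrishnan and F. Movahedi Naini, "De-anonymizing private data by matching statistics," in *Proc. 51st Allerton Conference on Communication, Control, and Computing*, 2013.

[2] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, no. 2, pp. 401–408, 1989.

[3] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[4] L. Zhou, Q. Wang, J. Wang, L. Bai, and A. O. Hero, "Large and small deviations for statistical sequence matching," arXiv:2407.02816, 2024.

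[5] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

[6] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 2, 2016.

[7] B. G. Kelly, A. B. Wagner, T. Tularak, and P. Viswanath, "Classification of homogeneous data with large alphabets," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, 2013.

[8] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," arXiv:2211.01126, 2022.

[9] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," arXiv:2306.11085, 2023.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," in *Proc. ACM Symposium on Theory of Computing*, 2021.

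[11] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] C. Mao, A. Pananjady, and M. J. Wainwright, "Towards optimal estimation of bivariate isotonic matrices with unknown permutations," arXiv:1806.09544, 2018.

[13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *J. ACM*, vol. 60, no. 1, 2013.

[14] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2016.

[15] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[16] B. Fuglede and F. Topsøe, "Jensen–Shannon divergence and Hilbert space embedding," in *Proc. IEEE International Symposium on Information Theory*, 2004.

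[17] J. M. Hammersley, "A few seedlings of research," in *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1972.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
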